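\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning the Optimal Learning Rate Schedule:\\ Twin Runs and the Critical Pilot Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal learning rate (LR) schedules predicted by functional scaling laws depend on spectral quantities that are unknown in practice. We determine how many pilot samples are needed to find the optimal schedule for $N$ steps of one-pass SGD in least squares with Gaussian features. Pairs of short runs measure the signal-learning function and the forgetting kernel separately. These measurements give an oracle inequality with leading constant $1+o(1)$ against the best stable schedule, for the exact SGD risk and an arbitrary unknown spectrum. Under one-sided source and capacity conditions we obtain the sharp exponent of the pilot size. On easy tasks, where the optimal rate is $N^{-\rho}$, coming within $o(N^{-\rho})$ of the best schedule takes $N^{\max\{(1+\rho)/2,\,1-\rho\}+o(1)}$ samples. A closed-form schedule attains this exponent without knowing the source or capacity parameters, and no procedure improves it. On hard tasks, one fixed warmup--stable--decay-like schedule suffices and no pilot is needed. Thus \emph{the optimal schedule can be learned from polynomially less data than the run consumes, with no power law to extrapolate}.
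\end{abstract}

\section{Introduction}

The LR schedule of a large training run is usually chosen in advance, from experiments much smaller than the run. The usual justification is a scaling law: a pattern seen at small scale is assumed to persist. But a long run learns components of the target that a short run never reaches, and its best schedule depends on those components.

For least squares, much is known about good schedules when the problem is known \cite{DB,Ge}. The functional scaling law (FSL) of Li et al.\ \cite{FSL} describes the final risk, up to constant factors, by
\[
S(t_N)+\sigma^2\sum_{i<N}\eta_i^2K(t_N-t_{i+1}),\qquad t_k=\sum_{i<k}\eta_i .
\]
Here $S$ is the signal-learning function and $K$ is the forgetting kernel. Li, Wang, Chen, Zhao, Zheng and Wu \cite{Li} minimize this functional under power laws with source exponent $s$ and capacity exponent $q$. They find power decay on easy tasks ($s>1-1/q$) and a shape resembling warmup--stable--decay (WSD) \cite{Hu} on hard tasks ($s<1-1/q$).

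Using this solution requires $s$ and $q$. Reaching the optimal risk, and not only its order, requires $S$ and $K$ themselves. The remaining question is statistical: \emph{how much data does it take to learn the optimal schedule?} If the answer were comparable to $N$, schedule design would save little over trial runs at full length.

\paragraph{Our contributions.} A \emph{tuner} receives $n$ pilot samples and returns a schedule for an independent run of $N$ steps. We compare it with the best stable schedule for the same problem.
\begin{itemize}
\item \textbf{The FSL can be measured far beyond the pilot's horizon.} Twin runs estimate $S$ and $K$ without a parametric model. They predict the exact risks of all schedules in a data-determined range at once, up to a common offset (Theorem~\ref{thm:forecast}). This gives an oracle inequality against all stable schedules, with leading constant $1+o(1)$ and estimation error $\wt O(N/n^2)$ (Theorem~\ref{thm:oracle}).

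\item \textbf{The pilot size has a sharp exponent.} Let $\rho=sq/(sq+1)$. The pilot size needed to make the loss from tuning negligible relative to the optimal rate is as follows (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{lll}
\hline
Regime & Pilot size & Bottleneck\\ \hline
Easy, $\rho\ge1/3$ & $N^{(1+\rho)/2+o(1)}$ & detecting the remaining signal\\
Easy, $\rho<1/3$ & $N^{1-\rho+o(1)}$ & locating it in the spectrum\\
Hard & $0$ & none\\ \hline
\end{tabular}
\end{center}
The lower bounds allow unlimited computation, so they cover sweeps, repeated passes and fitted scaling laws. The first holds even when the covariance and both exponents are known.

\item \textbf{A closed-form schedule attains the exponent.} On easy tasks it suffices to choose one scalar from a short list and make the LR essentially proportional to $K^{-1/2}$, using the measured $K$ (Theorem~\ref{thm:closed}).
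\end{itemize}

\section{Related work}

\paragraph{Optimal LR schedules for linear regression.} The profile $K^{-1/2}$, its derivation by Cauchy--Schwarz, and the easy/hard transition in schedule shape come from \cite{Li}. Bordelon and Mori \cite{BM} obtain the same shapes by optimal control. The closest result to ours is by Wen et al.\ \cite{Wen}. For a sketched model with exact power laws, they prove that power decay is optimal on easy tasks including the leading constant, and that its normalized peak transfers from small runs. Exact power laws make small and large problems rescaled copies of each other. Our classes have no such self-similarity, and we prove lower bounds against all tuners.

\paragraph{Tuning from data.} Cross-validation \cite{CY} and parameter-free methods \cite{Or} adapt to smoothness at the level of rates, using the full sample. Schedules have also been designed from an earlier run \cite{Def} or a fitted loss law \cite{Luo}, and short runs are known to favor overly small LRs \cite{Wu}. Sordello et al.\ \cite{Split} compare two SGD threads to detect stationarity. We know of no earlier determination of the sample complexity of finding the optimal schedule.

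\paragraph{Estimating learnability.} Sample splitting for quadratic functionals is classical \cite{BR}. In $d$ dimensions with known covariance, explained variance can be estimated from about $\sqrt d$ samples \cite{Dicker,VG}. Kong and Valiant \cite{KV} show that with unknown covariance the exponent of $d$ tends to one as the accuracy increases. These two phenomena underlie our two exponents. Our first lower bound uses the second-moment method as in \cite{ITV}. Our second matches spectral moments, in the spirit of \cite{KV}, through a self-contained construction. Schedule design requires in addition the distribution of signal across all spectral scales, at vanishing accuracy, and hard instances whose \emph{optimal schedules} differ.

\section{Learning setup and the tuning problem}

\textbf{Notation.} Throughout, $\ell=\log N$ and $N$ is sufficiently large. The letter $C$ denotes absolute constants. In statements about a class $\cC(s,q)$, the notations $\lesssim$, $\asymp$ and $o(\cdot)$ may depend on $(s,q)$ and are uniform over the class.

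\subsection{Kernel regression with Gaussian features}

\begin{assumption}\label{ass}
The feature vector and label are
\[
x=\sum_j\sqrt{\lambda_j}\,z_jv_j,\qquad y=\sum_jf_jz_j+\epsilon .
\]
Here $(v_j)$ is a finite or countable orthonormal system in a Hilbert space, $\lambda_1\ge\lambda_2\ge\dots>0$, and $z_j\sim\mathcal N(0,1)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. With $H=\EE[xx^\top]$, we normalize $\tr H\le1$, $\sum_jf_j^2\le1$ and $1/2\le\sigma^2\le2$.
\end{assumption}

The tuner knows none of $H$, $f$ and $\sigma$. A \emph{schedule} is any $\eta\in[0,1/4]^N$; the bound $1/4$ is the stability constraint. Its total intrinsic time is $T(\eta)=t_N$. One-pass SGD is
\[
\theta_{k+1}=\theta_k-\eta_k(\ip{\theta_k}{x_k}-y_k)x_k,\qquad\theta_0=0 .
\]
With $(x,y)$ an independent test sample, define
\[
\cE(\eta)=\EE(\ip{\theta_N}{x}-y)^2-\sigma^2,\qquad\cE_N^*=\inf_\eta\cE(\eta).
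\]
A tuner is any randomized function of $n$ independent samples that returns a schedule $\wh\eta$. Its \emph{regret} is $\cE(\wh\eta)-\cE_N^*$.

\subsection{Spectral functions and problem classes}

The signal-learning function and forgetting kernel are
\[
S(t)=\sum_jf_j^2e^{-2\lambda_jt},\qquad K(t)=\sum_j\lambda_j^2e^{-2\lambda_jt}.
\]
We also use
\[
d(t)=\sum_j\min(1,\lambda_jt),\qquad d_2(t)=\sum_j\min(1,\lambda_jt)^2,\qquad B(t)=\sum_j\frac{f_j^2}{1+\lambda_jt}.
\]
The first two count the directions reached by time $t$, and the third measures the signal not yet reached.

For $s>0$ and $q>1$, let $\cC(s,q)$ be the class of problems satisfying Assumption~\ref{ass} and
\[
\lambda_j\le j^{-q}\quad\text{for all }j,\qquad\sum_{j:\lambda_j\le\mu}f_j^2\le\mu^s\quad\text{for all }\mu>0 .
\]
Up to normalization, it contains the Gaussian problems satisfying either the two-sided power laws or the source and capacity conditions of \cite{Li}. It also allows spectral gaps, plateaus and late drops in the loss. Comparison with integrals gives
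\begin{equation}\label{eq:class}
d(t)\lesssim t^{1/q},\qquad K(t)\lesssim t^{1/q-2},\qquad S(t)\lesssim t^{-s}.
\end{equation}
For $t\ge2$ it also gives $B(t)\lesssim t^{-s}$ if $s<1$, and $B(t)\lesssim t^{-1}\log t$ if $s\ge1$.

\section{Measuring the functional scaling law}\label{sec:measure}

Let $\ell^{26}\le n\le N$. We make no attempt to optimize powers of $\ell$.

\subsection{Twin runs}

Split the pilot into batches of size $b=\lfloor n/\ell^{13}\rfloor$, and let $m=\lceil\ell^3\rceil$. A \emph{run to time $t$} consists of $m$ minibatch proximal steps \cite{WWS}, each on a fresh batch:
\[
\theta^+=\arg\min_{\theta'}\Big\{\frac1b\sum_{i=1}^b(\ip{\theta'}{x_i}-y_i)^2+\frac{\|\theta'-\theta\|^2}{\tau}\Big\},\qquad\tau=\frac tm .
\]
\emph{Twin runs} start from the same point and use disjoint batches. If they end at $\theta$ and $\theta'$, their \emph{cross-loss} on a separate validation batch is
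\[
U=\frac1b\sum_{i=1}^b(\ip{\theta}{x_i}-y_i)(\ip{\theta'}{x_i}-y_i).
\]
At each point $t\le N$ of the grid $\{\ell^2(1+\ell^{-2})^i:i\ge0\}$ we make two measurements.
\begin{itemize}
\item \textbf{Signal learning.} Let $\wh\Lambda(t)$ be the cross-loss of twin runs to time $t$ started at $0$. All $t$ share one validation batch. Let $\wh\sigma^2$ be the unobserved average of $\epsilon_i^2$ on that batch.
\item \textbf{Noise forgetting.} Set all labels to zero and start twin runs at a fresh feature vector. Let $\wh K(t)$ be the average cross-loss over $\lceil\ell^6\rceil$ independent repetitions.
\end{itemize}
Extend $\wh\Lambda$ and $\wh K$ to $[\ell^2,N]$ by rounding down to the grid. On one further batch, let $\wh H$, $\wh\beta$ and $\wh v$ be the averages of $x_ix_i^\top$, $y_ix_i$ and $y_i^2$. In total we use $O(\ell^{12})$ batches, hence at most $n$ samples. The range of the pilot and its empirical counterpart are
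\[
T_n=\max\Big\{t\le N:d(t)\le\frac n{\ell^{24}}\Big\},\qquad
\wh T=\max\Big\{t\le N:\tr\big[t\wh H(I+t\wh H)^{-1}\big]\le\frac b{10\ell^9}\Big\}.
\]

\subsection{Comparing all schedules at once}

Let $\psi(u)=1-2u+2u^2$. For a schedule $\eta$, put
\[
p_{i,k}(\lambda)=\prod_{l=i}^{k-1}\psi(\eta_l\lambda),\qquad S_k=\sum_jf_j^2p_{0,k}(\lambda_j),\qquad K_{i,k}=\sum_j\lambda_j^2p_{i,k}(\lambda_j).
\]
The expected test loss $L_k$ at step $k$ satisfies an exact form of the FSL, which follows from the standard Gaussian moment recursion \cite{BP,BM}:
\begin{equation}\label{eq:volterra}
L_k=\sigma^2+S_k+\sum_{i<k}\eta_i^2K_{i+1,k}L_i,\qquad\cE(\eta)=L_N-\sigma^2 .
\end{equation}
We estimate its coefficients by twin runs over long intervals and by empirical moments over short ones. With $\chi_k(\lambda)=(1-p_{0,k}(\lambda))/\lambda$, set
\[
\wh\Lambda_k=\begin{cases}\wh\Lambda(t_k),&t_k\ge\ell^2,\\ \wh v-\ip{\wh\beta}{\chi_k(\wh H)\wh\beta},&t_k<\ell^2,\end{cases}
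\qquad
\wh K_{i,k}=\begin{cases}\wh K(t_k-t_i),&t_k-t_i\ge\ell^2,\\ \tr[\wh H^2p_{i,k}(\wh H)],&t_k-t_i<\ell^2.\end{cases}
\]
Solve $\wh L_k=\wh\Lambda_k+\sum_{i<k}\eta_i^2\wh K_{i+1,k}\wh L_i$, and write $\wh L(\eta)=\wh L_N$.

\begin{theorem}[Uniform comparison of schedules]\label{thm:forecast}
Under Assumption~\ref{ass}, with probability at least $1-C/\ell$ we have $\wh T\ge T_n$, and every schedule with $\ell^2\le T(\eta)\le\wh T$ satisfies
\[
\big|\wh L(\eta)-\wh\sigma^2-\cE(\eta)\big|\le\frac C\ell\,\cE(\eta)+C\ell^{45}\frac N{n^2}.
\]
\end{theorem}

The offset $\wh\sigma^2$ does not depend on the schedule, so it does not affect the choice. Let $\wh\eta$ minimize $\wh L$, to within $1/N$, over schedules with $\ell^2\le T(\eta)\le\wh T$. Here and below, return the zero schedule if there is no candidate.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under Assumption~\ref{ass}, with probability at least $1-C/\ell$,
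\[
\cE(\wh\eta)\le\Big(1+\frac C\ell\Big)\cE_N^*+C\ell^{45}\frac N{n^2}+4B(T_n)\,\mathbf 1\{T_n<N\}.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:oracle}. Neither uses a source or capacity condition, and the comparison includes non-monotone schedules.

For example, suppose only that $\lambda_j\le j^{-q}$ for some unknown $q>1$, and take $n=\lceil N/\ell\rceil$. Then $T_n=N$ for large $N$. For every target, $\cE(\wh\eta)\le(1+o(1))\cE_N^*+\wt O(1/N)$, and tuning uses a vanishing fraction of the data.

\section{The critical pilot size}

\begin{theorem}[Sample complexity of schedule design]\label{thm:main}
Fix $s>0$ and $q>1$, and let
\[
\rho=\frac{sq}{sq+1},\qquad n_*=\max\big\{N^{(1+\rho)/2},\,N^{1-\rho}\big\}.
\]
\begin{itemize}
\item[(a)] \textbf{Easy tasks, upper bound.} Let $s>1-1/q$ and $\ell^{26}n_*\le n\le N$. Uniformly over $\cC(s,q)$, we have $\cE_N^*\lesssim N^{-\rho}$, and $\wh\eta$ has regret $o(N^{-\rho})$ with probability at least $1-C/\ell$.

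\item[(b)] \textbf{Easy tasks, lower bound.} Let $s>1-1/q$. Suppose that $n=o(N^{(1+\rho)/2})$, or that $n\le N^{1-\rho-\gamma}$ for a fixed $\gamma\in(0,1)$. There is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\text{\rm tuners}}\ \sup_{\cC(s,q)}\ \PP\big(\text{\rm regret}\ge cN^{-\rho}\big)\ge\frac12 .
\]
In the first case this remains true when $H$ is known, $\lambda_j\propto j^{-q}$, and $f_j^2\asymp j^{-1-sq}$ with fixed constants.

\item[(c)] \textbf{Hard tasks.} There is one stable--decay schedule, depending only on $N$, whose regret is $o(N^{-s})$ uniformly over $\cC(s,q)$ whenever $s<1-1/q$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three consequences follow.
\begin{itemize}
\item \textbf{Tuning takes polynomially less data than training.} The exponent of $n_*$ lies in $[2/3,1)$ and depends only on $\rho$. Under two-sided power laws, Lemma~\ref{lem:G} gives $\cE_N^*\gtrsim N^{-\rho}$, so (a) says that $\cE(\wh\eta)/\cE_N^*\to1$ in probability.
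\item \textbf{The exponents do not determine the optimal schedule.} They suffice for the optimal rate \cite{Li}. Below $N^{(1+\rho)/2}$ samples, every tuner still loses a constant factor on some two-sided power-law problem.
\item \textbf{Hard tasks are the easiest to tune.} Their best policy is to accumulate almost as much intrinsic time as stability allows, whatever the target. On easy tasks the right amount must be measured.
\end{itemize}

\section{A closed-form schedule}

The tuner $\wh\eta$ solves an optimization problem in $N$ variables. On easy tasks this can be avoided. Define
\[
\wh k(r)=\begin{cases}1,&r<\ell^2,\\ \max\{\wh K(r),0\},&r\ge\ell^2,\end{cases}\qquad\wh A(T)=\int_0^T\sqrt{\wh k(r)}\,dr .
\]
Among the $O(\ell^3)$ grid points $T\le\min\{\wh T,N/\ell^2\}$, choose one that minimizes the score
\begin{equation}\label{eq:score}
\wh\Lambda(T)\Big(1+\frac{\wh A(T)^2}N\Big).
\end{equation}
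This has the form of Akaike's final prediction error \cite{Ak}. For the chosen $T$, define a probability density on the remaining intrinsic time $r\in[0,T]$ by
\[
\pi(r)=\Big(1-\frac1\ell\Big)\frac{\sqrt{\wh k(r)}}{\wh A(T)}+\frac1{\ell T}.
\]
Take $T=r_0>r_1>\dots>r_N=0$ with $\int_{r_{i+1}}^{r_i}\pi=1/N$, and set $\wt\eta_i=r_i-r_{i+1}$. This is a regularized version of the profile $K^{-1/2}$ of \cite{Li}.

\begin{theorem}[Closed-form tuning]\label{thm:closed}
Under the conditions of Theorem~\ref{thm:main}(a), $\wt\eta$ has regret $o(N^{-\rho})$ with probability at least $1-C/\ell$, uniformly over $\cC(s,q)$.
\end{theorem}

The proof is in Appendix~\ref{app:closed}. The procedure uses neither $s$ nor $q$. Apart from computing $\wh T$, its main cost is $O(\ell^{12})$ ridge problems. Accelerated solvers \cite{AZ} handle each with $\wt O(\sqrt{nN})$ sample gradients, which is polynomially less than $N$ at the critical pilot size. Our theorems count samples and assume exact solves.

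\section{Proof sketches and interpretation}

\paragraph{Step 1: Remove the noise of a short run.} Suppose the long run learns $d$ directions, so that its noise term is about $d/N$. A pilot taken to the same intrinsic time has noise about $d/n$, which hides the signal. The noises of twin runs are independent, so they do not contribute to the expected cross-loss. Their fluctuation is only about $\sqrt d/n$.

\paragraph{Step 2: Charge the error to the schedule.} Every schedule that learns $d$ directions has risk at least of order $d/N$, and
\[
\frac{\sqrt d}n\le\varepsilon\frac dN+\frac N{4\varepsilon n^2}.
\]
The measurement error is therefore a small fraction of that schedule's own risk, plus $\wt O(N/n^2)$. At risk $N^{-\rho}$ we need $n\gg N^{(1+\rho)/2}$. The proximal runs also need $n\gg d\approx N^{1-\rho}$ to follow the population dynamics.

\paragraph{Step 3: Show that both requirements are necessary.} For the first, we double the target energy beyond direction $d$ and hide the change with random signs. For the second, we hide $k$ signal directions among $d$ others and match $k-1$ spectral moments. A suitable prior makes the likelihood an explicit Gaussian integral. In both cases the two problems require different total intrinsic times, so successful tuning would distinguish them.

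\section{Conclusion and discussion}

The two functions in the FSL can be measured at intrinsic times far beyond those at which the pilot could train an accurate model. This makes asymptotically exact schedule design possible from a polynomially smaller sample, and we have identified the exponent.

Several limitations remain. The features are Gaussian, and the logarithmic powers are too large for the bounds to be numerically informative. For $\rho<1/3$ the bounds match only up to $N^{o(1)}$, and Theorem~\ref{thm:main} omits the boundary $s=1-1/q$. The cross-loss can be computed for neural networks, but we have not studied what it measures when features are learned.

\appendix

\section{The exact risk of SGD}

Let $e_{k,j}=\EE(\sqrt{\lambda_j}\ip{\theta_k}{v_j}-f_j)^2$, so that $L_k=\sigma^2+\sum_je_{k,j}$. The Gaussian fourth-moment formula gives
\[
e_{k+1,j}=\psi(\eta_k\lambda_j)e_{k,j}+\eta_k^2\lambda_j^2L_k .
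\]
Iterating proves \eqref{eq:volterra}.

Write $\kappa_{i,k}=\eta_i^2K_{i+1,k}$ and $\eta_{\max}=\max_i\eta_i$. Since $1-\psi(u)\ge3u/2$ on $[0,1/4]$, telescoping gives, for $\lambda\le1$,
\begin{equation}\label{eq:tele}
\sum_{i<k}\eta_i\lambda\,p_{i+1,k}(\lambda)\le\frac23,\qquad\sum_{k\ge i}\eta_k\lambda\,p_{i,k}(\lambda)\le\frac23 .
\end{equation}
Hence $\sum_{i<k}\kappa_{i,k}\le\frac23\eta_{\max}\le\frac16$, and $\sigma^2\le L_k\le4$. Taylor's formula also gives
\begin{equation}\label{eq:psi}
e^{-2u}\le\psi(u)\le\min\{e^{-u},e^{-2u+4u^3}\},\qquad0\le u\le1/2 .
\end{equation}

Call a sequence $(g_j)$ \emph{$t$-close} if, for all $j$,
\[
e^{-2\lambda_jt}\le g_j\le(1+C/\ell)e^{-2\lambda_jt}+CN^{-3}.
\]

\begin{lemma}\label{lem:close}
The following functions, evaluated at $(\lambda_j)$, are $t$-close:
\begin{itemize}
\item[(i)] $p_{i,k}(\lambda)$, if $t=t_k-t_i\ge\ell^2/2$;
\item[(ii)] $e^{-2\lambda t'}$, if $(1-\ell^{-2})t\le t'\le t$;
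\item[(iii)] $(1+\lambda t/m)^{-2m}$.
\end{itemize}
\end{lemma}
\begin{proof}
The lower bounds are immediate. If $\lambda t\le3\ell$, the logarithms of the ratios to $e^{-2\lambda t}$ are at most $\lambda^3t/4$, $2\lambda t/\ell^2$ and $(\lambda t)^2/m$, respectively. Each is at most $C/\ell$. If $\lambda t>3\ell$, the first two functions are at most $e^{-\lambda t}\le N^{-3}$. The third is at most its value at $\lambda t=3\ell$, which is $O(N^{-6})$.
\end{proof}

Define
\[
A(T)=\int_0^T\sqrt{K(r)}\,dr,\qquad G(T)=S(T)+\frac{\sigma^2A(T)^2}N .
\]

\begin{lemma}\label{lem:G}
Every schedule satisfies $\cE(\eta)\ge G(T(\eta))$. Moreover, $A(T)^2\ge d_2(T)/4$.
\end{lemma}
\begin{proof}
Let $T=T(\eta)$. By \eqref{eq:volterra} and \eqref{eq:psi},
\[
\cE(\eta)\ge S(T)+\sigma^2\sum_i\eta_i^2K(T-t_{i+1}).
\]
By Cauchy--Schwarz and monotonicity of $K$, the sum is at least $N^{-1}\big(\sum_i\eta_i\sqrt{K(T-t_{i+1})}\big)^2\ge A(T)^2/N$. Minkowski's inequality gives $A(T)^2\ge\sum_j(1-e^{-\lambda_jT})^2\ge d_2(T)/4$.
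\end{proof}

By linearity, $L_k=L_k^\sigma+L_k^f$, where the two parts solve \eqref{eq:volterra} with forcing terms $\sigma^2$ and $S_k$, respectively.

\begin{lemma}\label{lem:split}
We have $L_k^\sigma\le\sigma^2/(1-\eta_{\max})$ and $L_k^f\le3B(t_k)$.
\end{lemma}
\begin{proof}
The first bound follows from $\sum_i\kappa_{i,k}\le\eta_{\max}$. For the second, use induction on $k$. Let $t=t_k$; the case $t=0$ is trivial. Put $J=\sum_{i<k}\eta_iL_i^f$. Substituting the recursion and using the second bound in \eqref{eq:tele} gives
\[
J\le\sum_jf_j^2\min(t,1/\lambda_j)+J/6\le2tB(t)+J/6 .
\]
Thus $J\le\frac{12}5tB(t)$.

Now consider the recursion for $L_k^f$. By \eqref{eq:psi}, $S_k\le B(t)$. Indices with $t_{i+1}\le t/2$ have $K_{i+1,k}\le\sum_j\lambda_j^2e^{-\lambda_jt/2}\le1/t$, so they contribute at most $J/(4t)\le\frac35B(t)$. The other indices have $t_i\ge t/2-1/4$, hence $B(t_i)\le2B(t)$. By induction they contribute at most $\frac16\cdot6B(t)$. The total is at most $3B(t)$.
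\end{proof}

\section{Analysis of twin runs}

Let $t^\circ=\max\{t\le N:d(t)\le b/\ell^9\}$. Note that $b\ge n/(2\ell^{13})\ge\ell^{13}/2$.

We use the following consequence of the concentration inequality in \cite{KL}. Let $\wh\Sigma$ be the sample covariance of $b$ independent centered Gaussian vectors in a Hilbert space, with covariance $\Sigma\preceq I$. For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\|\wh\Sigma-\Sigma\|\le C\Big(\sqrt{\frac{\tr\Sigma+u}b}+\frac{\tr\Sigma+u}b\Big).
\]
Apply it to $\sqrt\tau(I+\tau H)^{-1/2}x$ with $u=20\ell$. For each $\tau\le t^\circ$, the sample covariance $\wh H$ of a batch satisfies
\begin{equation}\label{eq:conc}
(1-\ell^{-4})(I+\tau H)\preceq I+\tau\wh H\preceq(1+\ell^{-4})(I+\tau H)
\end{equation}
with probability at least $1-N^{-20}$. The same holds if one summand of $\wh H$ is omitted, since this rescales a sample covariance by $1-1/b$.

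\subsection{One proximal step}

Work in the basis $(v_j)$. The residual of $\theta$ is $r=H^{1/2}\theta-f$, so that $\ip\theta x-y=\ip rz-\epsilon$. Runs with zero labels correspond to $f=0$ and $\sigma=0$.

\begin{lemma}\label{lem:step}
Let $\tau\le t^\circ$ and $\Gamma=\operatorname{diag}(\min(1,\tau\lambda_j))$. Given the current iterate, one proximal step satisfies
\[
\EE r^+=\operatorname{diag}(a_j)\,r,\qquad\Cov(r^+)\preceq\frac{C\nu}b\,\Gamma^2,
\]
where $\nu=\sigma^2+\|r\|^2$ and the deterministic numbers $a_j$ obey
\[
\frac1{1+\tau\lambda_j}\le a_j\le\min\Big\{1,\frac{1+C\ell^{-4}}{1+\tau\lambda_j}\Big\}.
\]
With zero labels, one may instead take $\nu=\|\theta\|^2/\tau$, and $\|\theta^+\|\le\|\theta\|$.
\end{lemma}
\begin{proof}
Let $X$ and $Z$ have rows $x_i$ and $z_i$. For each fixed square-summable $r$, the vector $Zr$ is defined almost surely. Put
\[
Q=(I+\tau\wh H)^{-1},\qquad P=\tau H^{1/2}QH^{1/2},\qquad M=\frac\tau bH^{1/2}QX^\top .
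\]
The normal equations and $\tau Q\wh H=I-Q$ give
\[
r^+=r-M(Zr-\epsilon),\qquad(I-MZ)H^{1/2}=H^{1/2}Q,\qquad MM^\top\preceq P/b .
\]

\emph{Mean.} Invariance under coordinate sign changes shows that $\EE Q$ is diagonal. Call its entries $a_j$. The formula for $\EE r^+$ follows on the range of $H^{1/2}$, and extends by continuity because $\EE\|MZr\|^2\le\tau\|r\|^2$. The inequality $Q_{jj}\ge(1+\tau\wh H_{jj})^{-1}$ and Jensen's inequality give the lower bound on $a_j$, for every $\tau>0$. The upper bound follows from \eqref{eq:conc}, using $Q\preceq I$ on the exceptional event.

\emph{Moments.} We have $\|P\|\le N$ always and $\|P\|\le2$ under \eqref{eq:conc}, so $\EE\|P\|^4\le C$. Also
\[
\|r^+\|\le\|r\|+\sqrt{\|P\|/b}\,\|Zr-\epsilon\|,\qquad\|Zr-\epsilon\|^2\sim(\sigma^2+\|r\|^2)\chi_b^2 .
\]
Cauchy--Schwarz gives $\EE\|r^+\|^4\le C\nu^2$. With zero labels, $\theta^+=Q\theta$ and $\|r^+\|^2\le\|P\|\,\|\theta\|^2/\tau$, which gives the same bound for the second choice of $\nu$.

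Since $Pv=(I-MZ)\tau Hv$, the bound with $\sigma=0$ and $r=\tau Hv$ gives $\EE\|Pv\|^4\le C\|\tau Hv\|^4$. We also have $\EE\|Pv\|^4\le C\|v\|^4$. Splitting $v$ according to whether $\tau\lambda_j\le1$ yields
\[
\EE\|Pv\|^4\le C\|\Gamma v\|^4 .
\]

\emph{Covariance.} Let a subscript $(i)$ denote omission of sample $i$, keeping the normalization $1/b$. The moment bounds remain valid. By Sherman--Morrison,
\[
\ip v{r^+-r^+_{(i)}}=-\frac1b\,\frac{\ip{P_{(i)}v}{z_i}\,\big(\ip{r^+_{(i)}}{z_i}-\epsilon_i\big)}{1+\frac\tau b\ip{x_i}{Q_{(i)}x_i}} .
\]
The denominator is at least one. Given the other samples, the two factors in the numerator are centered Gaussians. The Efron--Stein inequality and Cauchy--Schwarz therefore give
\[
\Var\ip v{r^+}\le\frac3b\,\EE\Big[\|P_{(1)}v\|^2\big(\|r^+_{(1)}\|^2+\sigma^2\big)\Big]\le\frac{C\nu}b\|\Gamma v\|^2 .\qedhere
\]
\end{proof}

\subsection{Accuracy of the measurements}

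Define the non-decreasing function $\omega(t)=\ell^8\big(1+\sqrt{d_2(t)}\big)/b$.

\begin{lemma}\label{lem:event}
With probability at least $1-C/\ell$, we have $T_n\le\wh T\le t^\circ$, $|\wh\sigma^2-\sigma^2|\le1/\ell$, and, for all $t\in[\ell^2,t^\circ]$,
\[
|\wh\Lambda(t)-\wh\sigma^2-S(t)|\le\frac C\ell S(t)+C\omega(t),\qquad|\wh K(t)-K(t)|\le\frac C\ell K(t)+\frac{C\omega(t)}t .
\]
\end{lemma}
\begin{proof}
Fix a grid point $t\le t^\circ$ and write $d_2=d_2(t)\ge\tr\Gamma^2$. By Lemmas~\ref{lem:close} and~\ref{lem:step}, the sequence $g_j=a_j^{2m}$ is $t$-close.

\emph{One cross-loss.} Condition on the common starting point $\theta_0$, with residual $r_0$. The final residuals $r,r'$ of the twins are independent, with mean $\bar r=\operatorname{diag}(a_j^m)r_0$.

With true labels, each step increases the expected squared residual $e$ by at most $Cd_2(2+e)/b$. Since $md_2/b\le2\ell^{-6}$, it stays below $2$. The operator $\operatorname{diag}(a_j)$ is a contraction commuting with $\Gamma$. Summing the covariances of the $m$ steps therefore gives $\Cov(r)\preceq Ch\Gamma^2$, where
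\[
h=\frac mb\quad\text{for true labels},\qquad h=\frac{m\|\theta_0\|^2}{\tau b}\quad\text{for zero labels}.
\]
In both cases $\sigma^2+\|\bar r\|^2\le Cbh$; for zero labels this uses $\lambda_jg_j\le C/\tau$. Hence $e=\EE\|r\|^2\le\|\bar r\|^2+Chd_2\le Cbh$. Independence gives
\[
\Var\ip r{r'}=2\ip{\bar r}{\Cov(r)\bar r}+\tr\big[\Cov(r)^2\big]\le C(h\|\bar r\|^2+h^2d_2).
\]
Given $r,r'$, the variable $U-\wh\sigma^2$ has mean $\ip r{r'}$, where we read $\wh\sigma^2=0$ for zero labels. Its conditional variance is at most $(3\|r\|^2\|r'\|^2+\sigma^2\|r+r'\|^2)/b$, whose expectation is at most $Ce(e+\sigma^2)/b\le Che$. Thus $U-\wh\sigma^2$ has mean $\|\bar r\|^2$, and
\begin{equation}\label{eq:varU}
\Var(U-\wh\sigma^2)\le C(h\|\bar r\|^2+h^2d_2).
\end{equation}

\emph{Signal.} Here $\|\bar r\|^2=\wt S:=\sum_jf_j^2g_j$. By Chebyshev's inequality, with probability at least $1-\ell^{-4}$,
\[
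|\wh\Lambda(t)-\wh\sigma^2-\wt S|\le C\ell^2\Big(\sqrt{h\wt S}+h\sqrt{d_2}\Big)\le\wt S/\ell+C\omega(t).
\]

\emph{Kernel.} Here $\theta_0$ is a fresh feature vector, so $\|\bar r\|^2=\sum_j\lambda_j^2g_jz_j^2$. Its mean is $\wt K:=\sum_j\lambda_j^2g_j$, and its second moment is at most $3\wt K^2$. Also $\EE h^2\le3\bar h^2$ with $\bar h=m^2/(tb)$. By \eqref{eq:varU},
\[
\EE U=\wt K,\qquad\EE U^2\le C\big(\wt K^2+\bar h^2(1+d_2)\big).
\]
After averaging $\lceil\ell^6\rceil$ copies, with probability at least $1-\ell^{-4}$,
\[
|\wh K(t)-\wt K|\le C\wt K/\ell+C\omega(t)/t .
\]

Take a union bound over the $O(\ell^3)$ grid points. Closeness of $(g_j)$ and Lemma~\ref{lem:close}(ii) give the two asserted bounds for all $t$, since $N^{-3}\le\omega(t)/t$. The bound on $\wh\sigma^2$ follows from Chebyshev's inequality.

\emph{Range.} The function $\wh d(t)=\tr[t\wh H(I+t\wh H)^{-1}]$ is increasing. The lower bound on $a_j$ gives $\EE\wh d(t)\le d(t)$. Since $d(T_n)\le2b/\ell^{11}$, Markov's inequality gives $\wh T\ge T_n$ with probability at least $1-20/\ell^2$.

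If $t^\circ=N$, then $\wh T\le t^\circ$ by definition. Otherwise $d(t^\circ)=b/\ell^9$. The variable $Y=\tr[t^\circ\wh H(I+t^\circ H)^{-1}]$ has mean at least $d(t^\circ)/2$ and variance at most $2d(t^\circ)/b$. Under \eqref{eq:conc}, $\wh d(t^\circ)\ge Y/2$. So $\wh d(t^\circ)\ge b/(8\ell^9)$ with probability at least $1-C/\ell$, and then $\wh T\le t^\circ$.
\end{proof}

We record two bounds on $\omega$. For $T\le t^\circ$,
\[
\ell\,\omega(T)\le\ell^9/b+\ell^{9/2}/\sqrt b\le C/\ell^2 .
\]
For all $T$, we have $\ell\,\omega(T)\le2\ell^{22}\big(1+\sqrt{d_2(T)}\big)/n$. The inequality $2uv\le u^2+v^2$, Lemma~\ref{lem:G} and $n\le N$ then give
\begin{equation}\label{eq:charge}
\ell\,\omega(T)\le\frac{d_2(T)}{\ell N}+C\ell^{45}\frac N{n^2}\le\frac C\ell G(T)+C\ell^{45}\frac N{n^2}.
\end{equation}

\section{Proofs of Theorems~\ref{thm:forecast} and~\ref{thm:oracle}}\label{app:oracle}

\subsection{Proof of Theorem~\ref{thm:forecast}}

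Let $\beta=\EE[yx]$ and $v=\EE y^2$. Each of $\|\wh H-H\|_F$, $\|\wh\beta-\beta\|$ and $|\wh v-v|$ has second moment at most $C/b$. With probability at least $1-C/\ell$, all three are at most $\xi:=\sqrt{\ell/b}\le2\ell^{-6}$; in particular $\|\wh H\|\le2$. Work on this event and that of Lemma~\ref{lem:event}. Fix any schedule with $\ell^2\le T=T(\eta)\le\wh T$, and write $\omega=\omega(T)$.

\paragraph{Step 1: Short intervals.} If $g$ is Lipschitz on $[0,2]$, expansion in the two eigenbases gives
\[
\|g(\wh H)-g(H)\|_F\le\operatorname{Lip}(g)\,\xi .
\]
Suppose $t_k<\ell^2$. On $[0,2]$ we have $|p_{0,k}'|\le2t_k$ and $|p_{0,k}''|\le Ct_k^2$. Since $\chi_k(\lambda)=-\int_0^1p_{0,k}'(u\lambda)\,du$, it follows that $|\chi_k|\le2\ell^2$ and $|\chi_k'|\le C\ell^4$. The identity $\sigma^2+S_k=v-\ip\beta{\chi_k(H)\beta}$ gives
\[
|\wh\Lambda_k-\sigma^2-S_k|\le C\ell^4\xi\le C/\ell .
\]
Next suppose $t=t_k-t_i<\ell^2$, and let $g(\lambda)=\lambda\sqrt{p_{i,k}(\lambda)}$. On $[0,1/2]$ we have $|\psi'/\psi|\le4$, so \eqref{eq:psi} gives $|g'(\lambda)|\le e^{-\lambda t/2}(1+2\lambda t)\le C$. Therefore $|\wh K_{i,k}^{1/2}-K_{i,k}^{1/2}|\le C\xi$, and
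\[
|\wh K_{i,k}-K_{i,k}|\le K_{i,k}/\ell+C\ell^2/b .
\]

\paragraph{Step 2: All intervals.} Lemmas~\ref{lem:close}(i) and~\ref{lem:event} handle intervals of length at least $\ell^2$. Together with Step 1, they give, for all $i\le k$,
\[
|\wh\Lambda_k-\sigma^2-S_k|\le\frac C\ell,\qquad|\wh K_{i,k}-K_{i,k}|\le\frac C\ell K_{i,k}+\frac{C\omega}{1+t_k-t_i}.
\]
At the final step they give the sharper bound $|\wh\Lambda_N-\wh\sigma^2-S_N|\le CS_N/\ell+C\omega$. Put $\wh\kappa_{i,k}=\eta_i^2\wh K_{i+1,k}$. Since $\sum_{i<k}\eta_i^2/(1+t_k-t_{i+1})\le C\ell$,
\begin{equation}\label{eq:kappa}
\sum_{i<k}|\wh\kappa_{i,k}-\kappa_{i,k}|\le\frac C\ell\sum_{i<k}\kappa_{i,k}+C\ell\omega\le\frac C\ell .
\end{equation}

\paragraph{Step 3: Stability of the recursion.} Subtracting the two recursions gives
\[
\wh L_k-L_k=(\wh\Lambda_k-\sigma^2-S_k)+\sum_{i<k}(\wh\kappa_{i,k}-\kappa_{i,k})\wh L_i+\sum_{i<k}\kappa_{i,k}(\wh L_i-L_i).
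\]
Let $\Delta=\max_k|\wh L_k-L_k|$. Then $\Delta\le C/\ell+(C/\ell)(4+\Delta)+\Delta/6$, so $\Delta\le C/\ell$. Use the identity again at $k=N$, subtract $\wh\sigma^2-\sigma^2$, and apply the first inequality in \eqref{eq:kappa}:
\[
|\wh L_N-\wh\sigma^2-\cE(\eta)|\le\frac C\ell\Big(S_N+\sum_{i<N}\kappa_{i,N}\Big)+C\ell\omega .
\]
The bracket is at most $2\cE(\eta)$, because $L_i\ge1/2$. Inequality \eqref{eq:charge} and Lemma~\ref{lem:G} finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Since $d(t)\le t$, we have $T_n\ge n/\ell^{24}\ge\ell^2$. By Theorem~\ref{thm:forecast},
\[
\cE(\wh\eta)\le(1+C/\ell)\cE(\eta')+C\ell^{45}N/n^2\qquad\text{whenever }\ell^2\le T(\eta')\le T_n .
\]
It remains to compare a schedule $\eta$ outside this range with one inside it.

If $T(\eta)<\ell^2$, let $\eta'$ be the constant schedule $\ell^2/N$. Then $\cE(\eta)\ge S(\ell^2)$, while \eqref{eq:volterra} and Lemma~\ref{lem:close} give $\cE(\eta')\le(1+C/\ell)S(\ell^2)+C\ell^4/N$.

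If $T(\eta)>T_n$, then $T_n<N$. Form $\eta'$ by setting an initial segment of $\eta$ to zero and reducing the next step, so that $T(\eta')=T_n$. Each coefficient $\kappa_{i,k}$ depends only on steps $i,\dots,k-1$, and it becomes zero, decreases or is unchanged. Hence $L_N^\sigma$ does not increase. Lemma~\ref{lem:split} gives $\cE(\eta')\le\cE(\eta)+3B(T_n)$. Taking the infimum over $\eta$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Let $T_*=N^{q/(sq+1)}$, so that $T_*^{-s}=N^{-\rho}$ and $T_*^{1/q}=N^{1-\rho}$. By \eqref{eq:class}, $\inf G\le G(T_*)\lesssim N^{-\rho}$. Since $s>1-1/q$, we have $\ell T_*\le N/\ell^2$. Also $d(\ell T_*)\le\ell^2N^{1-\rho}\le n/\ell^{24}$, so
\begin{equation}\label{eq:reach}
T_n\ge\ell T_* .
\end{equation}
Work on the event of Lemma~\ref{lem:event}. Call a quantity \emph{negligible} if it is $o(G(T)+N^{-\rho})$, uniformly over the candidate grid points $T$. Write $A=A(T)$, $\wh A=\wh A(T)$ and $\omega=\omega(T)$. By \eqref{eq:charge}, $\ell\omega$ is negligible.

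\paragraph{Step 1: The score selects a near-minimizer of $G$.} For $\ell^2\le r\le T$, Lemma~\ref{lem:event} gives $|\wh k(r)^{1/2}-K(r)^{1/2}|\le CK(r)^{1/2}/\ell+C\sqrt{\omega/r}$. For $r<\ell^2$ the difference is at most one. Thus
\begin{equation}\label{eq:root}
\int_0^T|\wh k^{1/2}-K^{1/2}|\le\frac{CA}\ell+C\zeta,\qquad\zeta:=\ell^2+\sqrt{\omega T}.
\end{equation}
Since $T\le N/\ell^2$, we have $\ell\zeta^2/N\le C\omega$. Hence $(\wh A^2-A^2)/N$ is negligible. So is $\wh\Lambda(T)-\wh\sigma^2-S(T)$. Moreover $\wh\Lambda(T)=\sigma^2+o(1)$, because $S(\ell^2)=o(1)$. The score \eqref{eq:score} therefore equals $\wh\sigma^2+G(T)$ up to a negligible term.

Restricting to candidates costs little. Raising a time below $\ell^2$ to $\ell^2$ increases $G$ by at most $2\ell^4/N$. Lowering a time above $\ell T_*$ to $\ell T_*$ increases it by at most $S(\ell T_*)=o(N^{-\rho})$. Rounding down to the grid costs a factor $1+C/\ell$ and an additive $CN^{-3}$. By \eqref{eq:reach} the resulting point is a candidate. So the selected time satisfies
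\[
G(T)\le\inf G+o(N^{-\rho}).
\]

\paragraph{Step 2: The schedule attains $G(T)$.} Since $\pi\ge1/(\ell T)$, we have $\wt\eta_i\le\ell T/N\le1/\ell$, so the schedule is admissible. For $r\in I_i:=[r_{i+1},r_i]$ we claim that
\[
K_{i+1,N}\le(1+C/\ell)\wh k(r)+\frac{C\omega}{1+r}.
\]
For $r<\ell^2$ this holds because $K_{i+1,N}\le1$. For $r\ge\ell^2$, combine Lemma~\ref{lem:close}(i), the bound $K(r_{i+1})\le e^{2/\ell}K(r)$, and Lemma~\ref{lem:event}.

By Cauchy--Schwarz, $\wt\eta_i^2\le N^{-1}\int_{I_i}dr/\pi(r)$. Bounding $\pi$ below by each of its two terms gives
\[
\kappa_{i,N}\le\Big(1+\frac C\ell\Big)\frac{\wh A}N\int_{I_i}\wh k^{1/2}+\frac{C\omega\ell T}N\int_{I_i}\frac{dr}{1+r}.
\]
The second terms sum to at most $C\omega$. Hence $\sum_i\kappa_{i,N}\le A^2/N$ up to a negligible term.

Steps with $t_i<T/\ell$ have $I_i\subset[T-2T/\ell,T]$. By \eqref{eq:root} and monotonicity of $K$, the integral of $\wh k^{1/2}$ over this interval is at most $CA/\ell+C\zeta$. As $L_i\le4$, these steps contribute a negligible amount to \eqref{eq:volterra}. All other steps have $t_i\ge\ell$, so $L_i\le\sigma^2+o(1)$ by Lemma~\ref{lem:split}. Finally, $S_N-S(T)$ is negligible by Lemma~\ref{lem:close}. Therefore
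\[
\cE(\wt\eta)\le\inf G+o(N^{-\rho}).
\]
Since $\cE_N^*\ge\inf G$ by Lemma~\ref{lem:G}, the theorem follows.\qed

\medskip
Taking $n=N$, the event used above has positive probability, so a schedule with this risk exists. We have thus also proved the deterministic statement
\begin{equation}\label{eq:value}
\cE_N^*=\inf G+o(N^{-\rho})\lesssim N^{-\rho}\quad\text{uniformly over }\cC(s,q),\text{ for }s>1-1/q .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bounds}

\paragraph{(a) Easy tasks.} Apply Theorem~\ref{thm:oracle}. By \eqref{eq:value}, $\cE_N^*/\ell=o(N^{-\rho})$. Also $\ell^{45}N/n^2\le\ell^{-7}N^{-\rho}$. If $s<1$, then \eqref{eq:reach} gives $B(T_n)\lesssim\ell^{-s}N^{-\rho}$. If $s\ge1$, then $B(T_n)\lesssim\ell/T_n\le\ell^{25}N/n^2=o(N^{-\rho})$.

\paragraph{(c) Hard tasks.} Let $J=\lceil\log_2N\rceil$ and $h=\lfloor N/\ell^2\rfloor$. Use LR $1/4$ for $N-Jh$ steps. Then use LR $2^{-j}/4$ for $h$ steps, for each $j=1,\dots,J$.

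A step outside the last stage is followed by intrinsic time $r\ge h\eta_i/2$. By \eqref{eq:psi} and \eqref{eq:class},
\[
\kappa_{i,N}\le\eta_i^2K(r/2)\lesssim N^{1/q}/h^2 .
\]
In the last stage, $\kappa_{i,N}\le N^{-2}$. The noise term in \eqref{eq:volterra} is therefore $O(\ell^4N^{1/q-1})=o(N^{-s})$.

The total time is $T\ge(1-C/\ell)N/4$, and $|S'(t)|\le CS(t/2)/t\lesssim t^{-s-1}$. With Lemma~\ref{lem:close}, this gives $S_N\le S(N/4)+o(N^{-s})$. Since $\cE_N^*\ge S(N/4)$, part (c) follows.

\subsection{From tuning to testing}

For part (b), set
\[
D=\lceil N^{1-\rho}\rceil,\qquad\delta=D^{-sq},\qquad\text{so that }\delta\sim D/N\sim N^{-\rho}.
\]

\begin{lemma}\label{lem:test}
Let $s>1-1/q$. Let $\Pi_0,\Pi_1$ be priors on $\cC(s,q)$ and let $\Theta>0$, all depending on $N$. Suppose that:
\begin{itemize}
\item[(i)] for each $u>0$, uniformly over the support of $\Pi_a$,
\[
S(u\Theta)/\delta\to\Psi_a(u),\qquad\sigma^2A(u\Theta)^2/(N\delta)\to V(u),
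\]
where the limits are differentiable and $V(0+)=\Psi_a(\infty)=0$;
\item[(ii)] $\Psi_0'(u)\ne\Psi_1'(u)$ for all $u>0$, and $F_a=\Psi_a+V$, extended to $[0,\infty]$ by its limits, has no minimizer at an endpoint;
\item[(iii)] the two mixture laws of the pilot have total variation distance $o(1)$.
\end{itemize}
Then the conclusion of Theorem~\ref{thm:main}(b) holds, with the supremum restricted to the two supports.
\end{lemma}
\begin{proof}
A common minimizer of $F_0$ and $F_1$ would be interior and would give $\Psi_0'=-V'=\Psi_1'$. So the two compact sets of minimizers are disjoint. Choose disjoint open neighborhoods $O_0,O_1$ of them, and $c>0$ with $F_a\ge\min F_a+3c$ outside $O_a$.

The function $S$ is non-increasing and $A$ is non-decreasing. Hence (i) gives $\liminf G(u_N\Theta)/\delta\ge F_a(u)$ whenever $u_N\to u\in[0,\infty]$, along any sequence of problems in the support of $\Pi_a$. By compactness and Lemma~\ref{lem:G}, for large $N$ every schedule with $T(\eta)/\Theta\notin O_a$ has risk at least $\delta(\min F_a+2c)$. On the other hand, \eqref{eq:value} gives $\cE_N^*\le\delta(\min F_a+o(1))$. Such a schedule thus has regret at least $cN^{-\rho}$.

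By (iii) and disjointness, for at least one $a$ the tuner outputs $T(\wh\eta)/\Theta\in O_a$ with probability at most $1/2+o(1)$ under $\Pi_a$.
\end{proof}

\subsection{The barrier $N^{(1+\rho)/2}$}

Fix $H$ with $\lambda_j=c_\lambda j^{-q}$ and $\tr H=1$. Under $\Pi_a$, let
\[
f_j^2=c_f(1+a\mathbf 1\{j>D\})\,j^{-1-sq},\qquad\sigma^2=1-\sum_{j>D}f_j^2 .
\]
The signs of $f_j$ are positive for $j\le D$, and independent and uniform for $j>D$. For a small constant $c_f$, these problems belong to $\cC(s,q)$.

Take $\Theta=D^q/c_\lambda$. Riemann sums give
\[
\Psi_a(u)=c_f\int_0^\infty(1+a\mathbf 1\{w>1\})\,w^{-1-sq}e^{-2uw^{-q}}\,dw .
\]
They also give $K(t)\sim c't^{1/q-2}$ as $t\to\infty$, and hence $V(u)=c''u^{1/q}$ with $c''>0$. Both $F_a$ are infinite at the endpoints, and $\Psi_1'<\Psi_0'$. This verifies (i) and (ii).

For (iii), subtract the known term $\sum_{j\le D}f_jz_j$ from each label, and call the result $y'$. Take as reference the law under which $y'\sim\mathcal N(0,1)$ is independent of $x$. Write $g=(f_j)_{j>D}$, and let $(\mathsf h_k)$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one sample is
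\[
\mathcal L_g=\sum_{k\ge0}\|g\|^k\,\mathsf h_k(y')\,\mathsf h_k\big(\ip gz/\|g\|\big).
\]
Hence $\EE[\mathcal L_g\mathcal L_{g'}]=(1-\ip g{g'})^{-1}$ under the reference law. For independent $g,g'$ drawn from $\Pi_a$, we have $|\ip g{g'}|\le1/2$, so the $\chi^2$ divergence of the mixture from the reference satisfies
\[
1+\chi^2=\EE(1-\ip g{g'})^{-n}\le\EE\exp(2n|\ip g{g'}|).
\]
The Rademacher sum $\ip g{g'}$ is sub-Gaussian with variance proxy $\sum_{j>D}f_j^4\lesssim\delta^2/D$. The right side tends to one when $n=o(\sqrt D/\delta)=o(N^{(1+\rho)/2})$. Both mixtures are then within $o(1)$ of the same reference law, which proves (iii).

\subsection{The barrier $N^{1-\rho}$}

Now $n\le N^{1-\rho-\gamma}\le D^{1-\gamma}$. Constants in this subsection may depend on $s$, $q$ and $\gamma$.

\paragraph{Step 1: Matching moments.} Fix an integer $k>4/\gamma$ and distinct $\alpha_1,\dots,\alpha_k\in(1/2,1)$. Put $\Delta_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. The mean value theorem for divided differences gives, for smooth $g$,
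\begin{equation}\label{eq:dd}
\sum_i\Delta_ig(\alpha_i)=\frac{g^{(k-1)}(\xi)}{(k-1)!}\quad\text{for some }\xi\in(1/2,1).
\end{equation}
Define weights $\mathsf m_{a,i}=c_0(1+a\varepsilon\Delta_i/\alpha_i)$ for $a\in\{0,1\}$. Choose $\varepsilon>0$ so that they are positive, and then $c_0>0$ so that $\sum_i\mathsf m_{a,i}<2^{-s}$. Let
\[
\Psi_a(u)=\sum_i\mathsf m_{a,i}e^{-2\alpha_iu},\qquad V(u)=(1-e^{-u})^2 .
\]
By \eqref{eq:dd}, $\Psi_1'(u)-\Psi_0'(u)=-2c_0\varepsilon\sum_i\Delta_ie^{-2\alpha_iu}\ne0$ for $u>0$. Also $F_a'(0)<0$, and $F_a(u)<1=F_a(\infty)$ for large $u$ because $\alpha_i>1/2$. This verifies (ii).

Set
\[
\mu_i=\frac1{\alpha_i}-1,\qquad c_{a,i}=\frac{\sqrt{\delta\,\mathsf m_{a,i}(1+\mu_i)}}{\mu_i},\qquad\varphi_a(w)=\varkappa_a+\sum_i\frac{\mu_ic_{a,i}^2}{1+\mu_iw},
\]
where $\varkappa_a=1-O(\delta)$ is chosen to make $\varphi_a(1)=1$. Direct computation gives
\[
\varphi_a(w)=1-\delta(w-1)\sum_i\frac{\mathsf m_{a,i}\,\alpha_i}{1+(1-\alpha_i)(w-1)}.
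\]
By \eqref{eq:dd}, $\sum_i\Delta_i(1-\alpha_i)^j=0$ for $0\le j\le k-2$. Expanding the geometric series yields
\begin{equation}\label{eq:match}
|\varphi_1(w)-\varphi_0(w)|\lesssim|w-1|^k\qquad\text{for }|w-1|\le1/2 .
\end{equation}

\paragraph{Step 2: The problems.} For $W=(w_1,\dots,w_k)\in\mathbb R^{D\times k}$, let $P_{a,W}$ be the centered Gaussian law of $(\wt x,y)\in\mathbb R^{D+1}$ with density proportional to
\[
\exp\Big(-\frac12\Big[\|\wt x\|^2+\varkappa_ay^2+\sum_i\mu_i\big(\ip{w_i}{\wt x}-c_{a,i}y\big)^2\Big]\Big).
\]
The feature vector is $x=D^{-q/2}\wt x$. Let $\Omega_{a,W}$ be the precision matrix of $(\wt x,y)$. It dominates $\operatorname{diag}(I,\varkappa_a)$. Hence $\Cov(\wt x)\preceq I$ and $\Var y\le2$. Moreover, $I-\Cov(\wt x)$ is supported on the span of the $w_i$.

Call $W$ \emph{good} if $\|W^\top W-I\|\le D^{-\gamma/4}$. The following estimates are uniform over good $W$. The precision of $\wt x$ is $I+\sum_i\mu_iw_iw_i^\top$ minus a term of norm $O(\delta)$ supported on that span. So $\Cov(\wt x)$ has eigenvalue one with multiplicity $D-k$, and simple eigenvalues $\alpha_i+o(1)$ with unit eigenvectors $w_i+o(1)$. Given $\wt x$, the label is Gaussian with
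\[
\text{mean }\ \frac{\sum_i\mu_ic_{a,i}\ip{w_i}{\wt x}}{\varphi_a(0)},\qquad\text{variance }\ \frac1{\varphi_a(0)}=1+o(1).
\]
The target therefore has energy $\alpha_i\mu_i^2c_{a,i}^2+o(\delta)=\delta(\mathsf m_{a,i}+o(1))$ in the $i$th special direction, and none elsewhere.

All $D$ eigenvalues of $H$ lie in $(D^{-q}/2,D^{-q}]$, and the total target energy is at most $2^{-s}\delta=(D^{-q}/2)^s$. Thus the problem belongs to $\cC(s,q)$. With $\Theta=D^q$ we have $S(u\Theta)/\delta\to\Psi_a(u)$ and $A(u\Theta)^2\sim D(1-e^{-u})^2$. This verifies (i).

\paragraph{Step 3: A prior with an explicit mixture.} Let $\PP_0$ make the $w_i$ independent $\mathcal N(0,I/D)$ vectors. Give $W$ the law
\[
\wt\Pi_a(dW)\propto(\det\Omega_{a,W})^{-n/2}\,\PP_0(dW).
\]
The determinant is always at least $\varkappa_a\ge1/2$, and it is bounded above on the good set. Standard tail bounds for Gaussian inner products give $\PP_0(W\text{ not good})\le e^{-cD^{1-\gamma/2}}$ for some $c>0$ and large $D$. Hence
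\[
\wt\Pi_a(W\text{ not good})\le e^{O(n)-cD^{1-\gamma/2}}\to0 .
\]
Let $\Pi_a$ be $\wt\Pi_a$ conditioned on the good set. It suffices to verify (iii) for the $\wt\Pi_a$.

Let $X\in\mathbb R^{n\times D}$ have the pilot vectors $\wt x$ as rows. Let $\mathbf y$ be the vector of labels, and put $\cG=XX^\top/D$. The determinant in the prior cancels the normalizing constant of $P_{a,W}^{\otimes n}$. Under $\PP_0$ the vectors $Xw_i$ are independent $\mathcal N(0,\cG)$ for fixed $X$, and
\[
\EE_{\PP_0}\,e^{-\frac\mu2\|Xw_i-c\mathbf y\|^2}=\det(I+\mu\cG)^{-1/2}\exp\Big(-\frac{\mu c^2}2\,\mathbf y^\top(I+\mu\cG)^{-1}\mathbf y\Big).
\]
So the mixture density of $(X,\mathbf y)$ is proportional to
\begin{equation}\label{eq:mixture}
e^{-\|X\|_F^2/2}\,\prod_i\det(I+\mu_i\cG)^{-1/2}\,\exp\Big(-\frac12\,\mathbf y^\top\varphi_a(\cG)\,\mathbf y\Big).
\end{equation}
Only the last factor depends on $a$.

\paragraph{Step 4: Indistinguishability.} Consider the event
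\[
\mathcal A=\big\{\|\cG-I\|\le D^{-\gamma/4},\ \|\mathbf y\|^2\le D\big\}.
\]
Under any $P_{a,W}$ we can write $XX^\top=ZZ^\top-Z(I-\Cov(\wt x))Z^\top$, where $Z$ is a standard Gaussian $n\times D$ matrix. The subtracted matrix is positive semidefinite with expected trace at most $nk$. Also $\|ZZ^\top/D-I\|=O_\PP(\sqrt{n/D})=O_\PP(D^{-\gamma/2})$, and $\EE\|\mathbf y\|^2\le2n$. Thus $\mathcal A$ has probability $1-o(1)$ uniformly in $W$, and hence under both mixtures.

On $\mathcal A$, \eqref{eq:match} shows that the ratio of the two expressions \eqref{eq:mixture} is $\exp(O(D^{1-k\gamma/4}))=1+o(1)$. Integrating over $\mathcal A$ shows that the ratio of their normalizing constants also tends to one. The total variation distance therefore tends to zero. This verifies (iii), and Lemma~\ref{lem:test} completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
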